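\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\KL}{\mathcal{D}}

\begin{document}

\title{On Convergence of Shannon Entropy\\ for Dominated Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the following theorem of Piera and Parada. If a
probability measure $\mu$ has finite differential entropy, and probability
measures $\mu_n$ have densities with respect to $\mu$ that are uniformly
bounded and tend to $1$ $\mu$-almost everywhere, then the entropies of $\mu_n$
are finite and tend to that of $\mu$, and their Kullback-Leibler divergences
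from $\mu$ tend to zero. The proof rests on the fact that $t+|t\ln t|$ is
increasing, so that a bound on the densities passes directly to the entropy
integrands. This one inequality gives all the conclusions of the theorem, on
arbitrary supports. Under the same finiteness and boundedness assumptions, it
also covers convergence in variation and countable alphabets.
\end{abstract}

\begin{center}\small
\textbf{Index Terms.} Differential entropy, Kullback-Leibler divergence,
dominated convergence, bounded density ratio, countable alphabets
\end{center}

\section{Introduction}\label{intro}

Pointwise convergence of probability densities $p_n$ to a density $p$ does not
by itself allow one to pass to the limit in the entropy
$-\int p_n\ln p_n\,dx$. One group of sufficient conditions asks for uniform
bounds on the densities and on some moment \cite{GH,GGA}. The main theorem of
Piera and Parada \cite[Theorem 4.1]{PP} asks instead that $p$ have finite
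entropy and that $p_n\leq Mp$ for a constant $M$. It yields convergence both of
the entropy and in Kullback-Leibler divergence, and it allows unbounded
densities and supports of infinite Lebesgue measure. Its discrete version is
used in entropy estimation \cite{Silva}.

We know of two earlier proofs in the differential setting. Piera and Parada
integrate against the limiting probability measure and split $\ln p_n$ into
$\ln(p_n/p)+\ln p$. They bound the entropy difference by a divergence plus a
difference of cross-entropies, and then dominate these two terms separately.
Godavarti \cite[Corollary 12]{G} recently recovered the convergence of
entropies, for $p>0$ almost everywhere, from a more general criterion. His
route goes through the de la Vall\'ee Poussin theorem, an Orlicz-type bound,
uniform integrability and tightness, and Vitali's theorem.

The aim of this note is to give a proof that needs neither the splitting nor
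uniform integrability. One would like to bound $|p_n\ln p_n|$ simply by
substituting $Mp$ for $p_n$. This fails because $|t\ln t|$ decreases on
$[1/e,1]$. Its slope there is never below $-1$, however, so adding $t$ makes it
increasing on the whole half-line. The added term does no harm, because
densities are integrable. The substitution then becomes legitimate, and
Lebesgue's dominated convergence theorem applies to the entropy integral as it
stands.

The closest antecedent of this argument that we know is Simon's dominated
convergence theorem for von Neumann entropy \cite[Appendix]{LR}, later extended
by Shirokov \cite{Sh}. We take from it the idea of dominating a sequence by one
object of finite entropy and appealing to monotonicity. For eigenvalues, or
discrete probabilities, the monotonicity of $-t\ln t$ on $[0,1/e]$ is enough,
since only finitely many terms lie outside that interval. Densities may take
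any nonnegative value, and for them we use $t+|t\ln t|$. This function is a
familiar one in entropy estimates, and we do not claim its monotonicity, or the
resulting Lemma \ref{lem}, as a new fact of analysis. What we contribute is the
reduction of the whole theorem to that monotonicity.

Section \ref{prelim} fixes the notation. Section \ref{pointwise} contains the
complete proof, followed by a comparison with the original argument and a
corollary on convergence in variation. Section \ref{discrete} treats countable
alphabets, and Section \ref{conclusion} concludes.

\section{Preliminary Elements}\label{prelim}

\subsection{Conventions}

Logarithms are natural. The base $2$ used in \cite{PP} multiplies entropies and
divergences by a constant, which affects neither finiteness nor convergence. We
write
\[
  \phi(t)\doteq t\ln t\quad(t>0),\qquad \phi(0)\doteq 0,
\]
so that $\phi$ is continuous on $[0,\infty)$. Densities take values in
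$[0,\infty)$, and $\sigma\ll\mu$ means that $\sigma$ is absolutely continuous
with respect to $\mu$. For probability measures $\sigma\ll\mu$, the distance in
variation is $\|\sigma-\mu\|_V=\int|\frac{d\sigma}{d\mu}-1|\,d\mu$.

The only convergence theorem needed for the main result is Lebesgue's
\cite{Rudin}: on any measure space, if $u_n,u$ are measurable, $u_n\to u$
almost everywhere (a.e.), and $|u_n|\leq v$ a.e.\ for one integrable $v$, then
$u$ is integrable and $\int u_n\to\int u$.

\subsection{Entropy and divergence}

Let $\X\subseteq\R^k$ be a closed set, equipped with its Borel sets and
Lebesgue measure $dx$.

\begin{definition}\label{defH}
The class $\HH(\X)$ consists of the probability measures $\mu\ll dx$ on $\X$
with $\phi(\frac{d\mu}{dx})\in L^1(dx)$. The differential entropy of such a
measure is
\[
  \Ent[\mu]\doteq-\int_{\X}\phi\Bigl(\frac{d\mu}{dx}\Bigr)dx .
\]
\end{definition}

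\begin{definition}\label{defD}
Given a probability measure $\mu$ on $\X$, the class $\HH(\X\|\mu)$ consists of
the probability measures $\sigma\ll\mu$ with
$\phi(\frac{d\sigma}{d\mu})\in L^1(d\mu)$. The Kullback-Leibler divergence of
such a measure from $\mu$ is
\[
  \KL[\sigma\|\mu]\doteq\int_{\X}\phi\Bigl(\frac{d\sigma}{d\mu}\Bigr)d\mu .
\]
\end{definition}

These are the classes and functionals of \cite{PP}: when
$d\sigma=f\,d\lambda$, integrating $\ln f$ or $|\ln f|$ against $\sigma$ is the
same as integrating $\phi(f)$ or $|\phi(f)|$ against $\lambda$.

\section{Dominated Densities and Differential Entropy Convergence}
\label{pointwise}

Entropy and divergence are, up to sign, the same integral taken with two
different reference measures. One lemma therefore serves for both.

\begin{lemma}\label{lem}
Let $\lambda$ be any measure, and let $f_n,f,g$ be measurable functions with
values in $[0,\infty)$. Suppose that $f_n\leq g$ a.e.\ for each $n$, and that
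$g$ and $\phi(g)$ are integrable. Then each $\phi(f_n)$ is integrable. If also
$f_n\to f$ a.e., then $\int\phi(f_n)\,d\lambda\to\int\phi(f)\,d\lambda$.
\end{lemma}

\begin{proof}
The continuous function $t+|\phi(t)|$ is increasing on $[0,\infty)$, since its
derivative is $-\ln t$ on $(0,1)$ and $2+\ln t$ on $(1,\infty)$. Hence, a.e.,
\begin{equation}\label{key}
  |\phi(f_n)|\;\leq\; f_n+|\phi(f_n)|\;\leq\; g+|\phi(g)|.
\end{equation}
The right side is integrable and $\phi$ is continuous, so Lebesgue's theorem
applies.
\end{proof}

\begin{theorem}[Piera and Parada]\label{main}
Let $\mu\in\HH(\X)$, and let $\mu_n\ll\mu$ be probability measures whose
densities $r_n\doteq\frac{d\mu_n}{d\mu}$ satisfy
\begin{equation}\label{bound}
  M\doteq\sup_n\|r_n\|_{L^\infty(d\mu)}<\infty .
\end{equation}
Then every $\mu_n$ belongs to $\HH(\X)\cap\HH(\X\|\mu)$. If also $r_n\to1$
$\mu$-a.e., then
\[
  \Ent[\mu_n]\to\Ent[\mu]\qquad\text{and}\qquad\KL[\mu_n\|\mu]\to0 .
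\]
\end{theorem}

\begin{proof}
Let $p\doteq\frac{d\mu}{dx}$, so that $\mu_n$ has Lebesgue density
$p_n\doteq r_np$. A property that holds $\mu$-a.e.\ holds Lebesgue-a.e.\ on
$\{p>0\}$, and $p_n=p=0$ elsewhere. The two hypotheses on $r_n$ thus give,
respectively, $p_n\leq Mp$ and $p_n\to p$ Lebesgue-a.e.

For the claims on entropy, apply Lemma \ref{lem} with
\[
  (\lambda,f_n,f,g)=(dx,\,p_n,\,p,\,Mp),
\]
noting that $Mp$ and $\phi(Mp)=M\phi(p)+\phi(M)p$ are integrable. For the
claims on divergence, apply it with
\[
  (\lambda,f_n,f,g)=(\mu,\,r_n,\,1,\,M),
\]
noting that constants are $\mu$-integrable and $\phi(1)=0$.
\end{proof}

This proves \cite[Theorem 4.1]{PP} in full. Nothing below is needed for it.

\begin{remark}
For the divergence, the argument amounts to bounded convergence, as it does in
\cite{PP}. The saving is in the entropy. The proof in \cite{PP} shows that
$\ln p$ and $\ln r_n$ are $\mu_n$-integrable, deduces the same for $\ln p_n$,
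derives
\[
  |\Ent[\mu_n]-\Ent[\mu]|\leq\KL[\mu_n\|\mu]
  +\Bigl|\int_{\X}\ln p\,d\mu_n-\int_{\X}\ln p\,d\mu\Bigr|,
\]
and finds a separate majorant for each term on the right. Inequality
\eqref{key} replaces all of these steps. No cross-entropy appears, and the
entropy limit no longer depends on the divergence limit.
\end{remark}

\begin{remark}
In \cite[Remark 4.3]{PP}, the change of measure is motivated by considering
majorants of the form $C_0+C_1p+C_2p|\ln p|$ for $|p_n\ln p_n|$. It is asserted
there that $C_0$ must be positive when $\X$ has infinite Lebesgue measure,
which would make such a majorant nonintegrable. In fact $C_0=0$ is always
admissible. Since $M\geq1$, inequality \eqref{key} gives
\[
  |p_n\ln p_n|\leq M(1+\ln M)\,p+Mp\,|\ln p|\quad\text{a.e.}
\]
\end{remark}

\begin{remark}
Lemma \ref{lem} never forms the ratio $f_n/f$, so for the entropy limit $Mp$
may be replaced by any common upper bound $g$ with $g,\phi(g)\in L^1(dx)$. For
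example, the centered Gaussian densities on $\R$ with variances $1+1/n$ all lie
below $g(x)=e^{-x^2/4}$, although each has an unbounded ratio to the limiting
density.
\end{remark}

The usual subsequence argument extends the theorem to convergence in variation.

\begin{corollary}\label{var}
Let $\mu\in\HH(\X)$, and let $\mu_n\ll\mu$ be probability measures satisfying
\eqref{bound} and $\|\mu_n-\mu\|_V\to0$. Then $\Ent[\mu_n]\to\Ent[\mu]$ and
$\KL[\mu_n\|\mu]\to0$.
\end{corollary}

\begin{proof}
All the entropies and divergences are finite by Theorem \ref{main}. Since
$r_n\to1$ in $L^1(d\mu)$, every subsequence has a further subsequence along
which $r_n\to1$ $\mu$-a.e. Both limits hold along the latter by Theorem
\ref{main}, and therefore they hold along the full sequence.
\end{proof}

\begin{remark}
This also recovers \cite[Theorem 3.2]{PP}, where convergence in variation is
assumed together with bounds $|\ln p|\leq L$ and $|\ln p_n|\leq L$ a.e.\ on
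$\X$, for a constant $L$. Those bounds imply $\mu\in\HH(\X)$, $\mu_n\ll\mu$ and
$r_n=p_n/p\leq e^{2L}$ a.e.
\end{remark}

\section{Countable Alphabet Sources}\label{discrete}

Now let $\X$ be finite or countably infinite, and read Definitions \ref{defH}
and \ref{defD} with counting measure in place of $dx$. Then $\Ent$ is the
ordinary Shannon entropy. The next statement is \cite[Theorem 5.1]{PP}; its
entropy part is also a case of Simon's theorem mentioned in Section
\ref{intro}.

\begin{theorem}
Let $\mu\in\HH(\X)$ have mass function $p$, and let $\mu_n$ be probability
measures with mass functions $p_n$. Suppose that, at every point of $\X$,
$p_n\to p$ and $p_n\leq Mp$ for all $n$, where $M<\infty$ is a constant. Then
every $\mu_n$ belongs to $\HH(\X)\cap\HH(\X\|\mu)$, and
$\Ent[\mu_n]\to\Ent[\mu]$ and $\KL[\mu_n\|\mu]\to0$.
\end{theorem}

\begin{proof}
Set $r_n=p_n/p$ on $\{p>0\}$ and $r_n=0$ elsewhere. Apply Lemma \ref{lem} to
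$(f_n,f,g)=(p_n,p,Mp)$ with counting measure, and to $(r_n,1,M)$ with the
measure $\mu$. The functions $g$ and $\phi(g)$ are integrable for the same
reasons as in Theorem \ref{main}.
\end{proof}

\section{Conclusion}\label{conclusion}

For a limit of finite entropy and uniformly bounded density ratios, the
Piera--Parada theorem follows from the monotonicity of $t+|t\ln t|$ and
Lebesgue's theorem. The reference measure plays no part in the estimate. Taking
it to be Lebesgue measure, the limiting probability measure, or counting
measure gives, in turn, the finiteness and convergence of differential entropy,
of Kullback-Leibler divergence, and of discrete entropy.

\end{document}
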